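# Finite-Time Consensus in Unknown Digraphs at Finite Precision: The Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-time ratio consensus, a node of an unknown digraph learns a filter from a Hankel matrix of its own iterates. Distributed ADMM then reuses this filter at every iteration. The guarantee requires exact arithmetic and says nothing until the Hankel matrix loses rank. We determine what can be learned at finite precision. Suppose that recorded values have errors of at most $\sigma$, and that the best estimator that knows the network has error $\sigma R$ after $t$ rounds. We show that a node with no global information, which observes $K$ random runs, can learn a filter with error $\sigma R^{1+1/K}$, up to a polynomial factor. No smaller exponent is possible. This exponent is attained in $O(t\log(1/\sigma))$ rounds and is approached arbitrarily closely in $O(t)$ rounds. With $O(\eta^{-1}\log(1/\sigma))$ runs, the node matches the informed estimator, up to the same factor, in about $(1+\eta)t$ rounds. The bounds hold on every strongly connected digraph under adversarial errors, and involve no spectral gap, eigenvector conditioning or Hankel conditioning. The node also obtains a certificate of its own error, which permits distributed termination.

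## I. Introduction

### A. Motivation

Jiang and Charalambous [1] run the alternating direction method of multipliers (ADMM) on a digraph without global information. During the first averaging step, each node learns the minimal recurrence satisfied by its own iterates. It uses that recurrence to extrapolate every later averaging step to its limit.

The recurrence is found by an exact rank test. On a network of $n$ nodes its order can be $n-1$, and arbitrarily small errors destroy the rank deficiency. An implementation must therefore truncate, and the exact theory then no longer applies.

Some loss of accuracy is unavoidable even when the network is known, because extrapolation amplifies errors. The question for a fully distributed method is how much more is lost because the network is unknown.

### B. Related Work

Consensus through minimal polynomials is due to Sundaram and Hadjicostis [2]. The Hankel construction was developed in [3], applied to ratio consensus in [4], and given a termination mechanism in [5]. Kokiopoulou and Frossard [6] used the closely related scalar epsilon algorithm. These guarantees concern exact termination. The polynomial filters of [7], [8] give approximate consensus, but use the weight matrix or the spectral dimension. Quantized protocols such as [9] control message length by changing the iteration, and [9] uses the diameter to stop.

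The closest results with noise come from signal processing. Juditsky and Nemirovski [10], and recently Ostrovskii [11], denoise a single record by fitting a filter. Their oracle inequalities lose a fixed power of the norm of the best filter, and they use the convolution of a filter with itself. In super-resolution, not knowing a cluster of frequencies roughly squares the noise amplification [12]. In exact arithmetic, about $M+M/K$ terms of $K$ generic sequences determine a common recurrence of order $M$, as in the block Wiedemann algorithm [13]. None of these works gives the noise amplification as a function of $K$ for an arbitrary, possibly defective, matrix.

### C. Our Contributions

Let $\sigma R_t$ be the least worst-case error of any estimator that knows the network and sees one node's record up to round $t$.

1. We give a local learning rule with the guarantees below on every strongly connected digraph (Theorem 1). Here $0<\eta\le1$, and each error is stated up to a factor polynomial in $n$, $K$ and the number of rounds.

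   | Random runs | Rounds | Error |
   |---|---|---|
   | $1$ | $2t$ | $\sigma R_t^{2}$ |
   | $K$ | $2t+\lceil t/\eta\rceil$ | $\sigma R_t^{1+(1+\eta)/K}$ |
   | $K$ | $O(t\log(1/\sigma))$ | $\sigma R_t^{1+1/K}$ |
   | $O(\eta^{-1}\log(1/\sigma))$ | $t+\lceil\eta t\rceil$ | $\sigma R_t$ |

2. We prove that no learning rule has an exponent below $1+1/K$, even on directed rings. Nor can the factor in the number of rounds be below $1+1/K$ (Theorem 2). In particular, the first row is optimal in both respects.

3. We obtain a termination test that uses no global information, and we bound the effect of the learned filters on ADMM (Propositions 2 and 3).

Thus, if extrapolation costs an informed node $\log_2R_t$ bits of accuracy, it costs an uninformed node $(1+1/K)\log_2R_t$ bits in the worst case, up to lower-order terms.

### D. Organization

Section II fixes notation, and Section III defines the benchmark. Section IV presents the algorithm, which is analyzed in Section V. Section VI gives examples, and Section VII concludes.

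## II. Notation and Preliminaries

### A. Notation

The digraph $\mathcal G(\mathcal V,\mathcal E)$ is strongly connected and has $n\ge2$ nodes. Self-loops are not counted in $\mathcal E$. We write $\mathbf 1$ for the all-ones vector, $e_j$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or spectral norm. For a matrix $X$, put
$$\|v\|_X=(\|v\|^2+\|Xv\|^2)^{1/2}.$$

The space of real polynomials of degree at most $t$ is $\mathcal P_t$, and polynomials are identified with their coefficient vectors. If $h$ is analytic near the closed unit disk, $|h|_1$ is the sum of the moduli of its Taylor coefficients at $0$. The letter $C$ denotes absolute constants.

### B. Ratio Consensus and Filters

Let $P$ be any primitive column-stochastic matrix that respects $\mathcal G$. Let $P\pi=\pi$ and $\mathbf 1^{\mathsf T}\pi=1$. Ratio consensus runs
$$y^{k+1}=Py^k,\qquad x^{k+1}=Px^k,\qquad x^0=\mathbf 1 .$$
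Then $y_j^k\to\pi_j\mathbf 1^{\mathsf T}y^0$, and $y_j^k/x_j^k$ tends to the average of $y^0$.

A *filter* is a real polynomial $f$ with $f(1)=1$. Node $v_j$ uses it to estimate its limit by
$$\sum_kf_ky_j^k=a_f^{\mathsf T}y^0,\qquad a_f^{\mathsf T}:=e_j^{\mathsf T}f(P).$$
Finite-time exact ratio consensus (FTERC) [1], [4] finds the filter of least degree $M_j$ for which $a_f=\pi_j\mathbf 1$.

### C. Consensus ADMM

For closed proper convex costs $J_l$ on $\mathbb R^d$ and a penalty $\rho>0$, the iteration in [1] is
$$
\begin{aligned}
X_l^{k+1}&=\operatorname*{argmin}_{x}\ J_l(x)+(\lambda_l^k)^{\mathsf T}x+\tfrac\rho2\|x-Z_l^k\|^2,\\
Z_l^{k+1}&=\tfrac1n\textstyle\sum_{l'}u_{l'}^{k+1},\qquad u^{k+1}:=X^{k+1}+\lambda^k/\rho,\\
\lambda_l^{k+1}&=\lambda_l^k+\rho(X_l^{k+1}-Z_l^{k+1}).
\end{aligned}\tag{1}
$$
As in [1], the Lagrangian is assumed to have a saddle point.

## III. Problem Formulation

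Fix a node $v_j$.

**Assumption 1.** In every run of the linear iteration, each value recorded by $v_j$ is within $\sigma\in(0,1]$ of the exact value. The number $\sigma$ is deterministic and known to $v_j$. The errors are otherwise arbitrary and may depend on all random choices.

This covers rounding throughout the network. If every initialization and update has error at most $\sigma_0$, the accumulated error at $v_j$ in round $k$ is at most $\sigma_0\sum_{k'\le k}x_j^{k'}$. This bound involves only the node's own iterates.

Consider data $y^0=\alpha\pi+v$, with $\alpha\in\mathbb R$ and $\|v\|_1\le1$. The worst-case error of a filter $f$ is $\sigma R(f)$, where
$$R(f)=\frac{\|a_f-\pi_j\mathbf 1\|_\infty}{\sigma}+|f|_1 .$$
Define
$$R_t=\min\{R(p):p\in\mathcal P_t,\ p(1)=1\}.$$
Then $1\le R_t\le R_0\le2/\sigma$. The following instance of a standard principle of optimal recovery [14] shows that nonlinear estimators do no better.

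**Proposition 1.** Every estimator of $\pi_j\mathbf 1^{\mathsf T}y^0$ from the record of rounds $0,\dots,t$ has worst-case error at least $\sigma R_t$, even if it knows $P$.

*Proof.* The possible deviations of the record from its limit form a symmetric convex body in $\mathbb R^{t+1}$, which does not depend on $\alpha$. Its support function at a filter $p$ is $\sigma R(p)$. Let $c\mathbf 1$, with $c>0$, be a boundary point. A supporting normal there can be scaled to a filter, so $c\ge\sigma R_t$.

Choose data and errors with deviation $c\mathbf 1$, and choose $\alpha$ so that the limit is $-c$. The record is then zero. Negating the data and the errors gives the same record, with limit $c$. ∎

The problem is to find a filter $f$ with $R(f)$ comparable to $R_t$, without knowing the network.

## IV. Main Results

### A. Random Probes

To create a *probe*, every node sends an independent standard Gaussian number on each outgoing link. It then sets its initial value to the total received minus the total sent. This takes one round and produces a Gaussian vector $w$ with $\mathbf 1^{\mathsf T}w=0$. For every $a\in\mathbb R^n$,
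$$\mathbb E(a^{\mathsf T}w)^2=\mathcal D(a):=\sum_{(v_l,v_{l'})\in\mathcal E}(a_l-a_{l'})^2 .\tag{2}$$

The network runs the linear iteration from $K$ independent probes $w_1,\dots,w_K$ in parallel. A *learning rule with horizon $T$* is a measurable, possibly randomized, map from the node's $K$ records of rounds $0,\dots,T$ to a filter in $\mathcal P_T$.

### B. Learning the Filter

**Algorithm 1** (at node $v_j$).

*Input:* integers $t,m,K\ge1$, the precision $\sigma$, and $\delta\in(0,1)$. Put $T=t+m$ and $N=T+1$.

1. Record $\tilde s_i^k\approx e_j^{\mathsf T}P^kw_i$ for $1\le i\le K$ and $0\le k\le T$.
2. Form $\tilde H=\sigma^{-1}[\tilde H_1\ \cdots\ \tilde H_K]$, where $(\tilde H_i)_{ac}=\tilde s_i^{a+c}$ for $0\le a\le t$ and $0\le c\le m$.
3. Find $q\in\mathcal P_t$ minimizing $\|q\|_{\tilde H^{\mathsf T}}$ subject to $q(1)=1$.
4. Find $g=(g_1,\dots,g_K)\in\mathcal P_m^K$ and an index $i$ minimizing $\|g\|_{\tilde H}$ subject to $g_i(1)=1$.
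5. Output the filter $f=qg_i$ and the certificate
$$\hat R=88K^2N^{9/2}\delta^{-1}\,\|q\|_{\tilde H^{\mathsf T}}\|g\|_{\tilde H}.$$

**Remark 1.** Steps 3 and 4 are least-squares problems, so no rank decision is made. The polynomial $q$ is a regularized FTERC filter, and it may fit the probes while failing on other data. The vector $g$ is an approximate relation among the probes. We show that their product works on all data, and that $g$ costs only about the $K$th root of what $q$ costs.

### C. Distributed Termination

Each node also draws a uniform number in $(0,1)$, and the network runs min-consensus on these numbers, as in [15]. Let $\omega$ be the value at $v_j$ after $T$ rounds, and put $\hat n=1/(\delta\omega)$. Let $\tilde x_j^k$ be the record of $x_j^k$. Given a tolerance $\epsilon\in(0,1/2]$, the node *accepts* $f$ if
$$\sum_kf_k\tilde x_j^k\ \ge\ 2\hat n\sigma\hat R/\epsilon .\tag{3}$$

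The node can try increasing horizons and all splits $T=t+m$. Acceptance takes the place of the loss of rank in the termination mechanism of [1], [5]. The accepted filter is reused in every $Z$-update of (1).

## V. Error Analysis

### A. Upper Bound

**Theorem 1.** Put
$$S=R_t\min_{0\le u<m}(4R_u)^{t/(m-u)},\qquad \Xi=Cn^5K^5N^{14}\delta^{-3}.$$
With probability at least $1-\delta$ over the probes, and for all errors allowed by Assumption 1, Algorithm 1 satisfies
$$R(f)\le\hat R\le\Xi\,R_t\,S^{1/K}.\tag{4}$$
If $m\ge t$, then $\hat R\le\Xi R_t^2$ on the same event.

**Corollary 1.** Let $0<\eta\le1$ and $L=\log_2(8/\sigma)$. On the event of Theorem 1:

1. If $m=t+\lceil t/\eta\rceil$, then $\hat R\le4\Xi R_t^{1+(1+\eta)/K}$.
2. If $m=t+\lceil tL\rceil$, then $\hat R\le2\Xi R_t^{1+1/K}$.
3. If $m=\lceil\eta t\rceil$ and $K\ge2L/\eta$, then $\hat R\le2\Xi R_t$.

*Proof.* Take $u=t$ in the first two cases and $u=0$ in the third. Use $4R_k\le2^L$ for every $k$. ∎

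Theorem 1 rests on two lemmas. The first says that approximate left and right null vectors of a Gaussian matrix remain nearly orthogonal with respect to a fresh sample. The device of rotating two Gaussian samples and counting zeros of trigonometric polynomials is borrowed from Kane [16].

**Lemma 1.** Let $H$ be a centered Gaussian $d_1\times d_2$ matrix with arbitrary covariance, and let $H'$ be an independent copy. There is a function $\Theta(H)\ge0$ with $\mathbb E\Theta\le2d_1(d_1+d_2)$ such that, for all $q$ and $g$,
$$\mathbb E_{H'}|q^{\mathsf T}H'g|\le\Theta(H)\,\|q\|_{H^{\mathsf T}}\|g\|_H .$$

*Proof.* Put $A=I+HH^{\mathsf T}$, $B=I+H^{\mathsf T}H$ and
$$\Theta(H)=\mathbb E_{H'}\|A^{-1/2}H'B^{-1/2}\|.$$
The inequality for $q$ and $g$ is immediate. It remains to bound $\mathbb E\Theta$.

Let $H_\theta=H\cos\theta+H'\sin\theta$, and let a dot denote differentiation in $\theta$. For every $\theta$, the pair $(H_\theta,\dot H_\theta)$ has the law of $(H,H')$. Define $A_\theta$ and $B_\theta$ from $H_\theta$. Put $Y_\theta=[I\ \ H_\theta]$, and let $\Pi_\theta=Y_\theta^{\mathsf T}A_\theta^{-1}Y_\theta$ be the orthogonal projector onto its row space. The columns of
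$$U=Y_\theta^{\mathsf T}A_\theta^{-1/2},\qquad V=\begin{bmatrix}-H_\theta\\ I\end{bmatrix}B_\theta^{-1/2}$$
are orthonormal bases of the range and the kernel of $\Pi_\theta$. Differentiating $\Pi_\theta Y_\theta^{\mathsf T}=Y_\theta^{\mathsf T}$ gives
$$V^{\mathsf T}\dot\Pi_\theta U=B_\theta^{-1/2}\dot H_\theta^{\mathsf T}A_\theta^{-1/2}.$$
Hence $\mathbb E\Theta\le\mathbb E\frac1{2\pi}\int_0^{2\pi}\|\dot\Pi_\theta\|\,d\theta$.

For fixed vectors $\xi,\xi'$, the function $\xi^{\mathsf T}\Pi_\theta\xi'$ is a ratio of trigonometric polynomials of degree at most $2d_1$, with denominator $\det A_\theta\ge1$. Unless constant, it takes each value at most $4d_1$ times per period. Its modulus is at most $\|\xi\|\|\xi'\|$, so its total variation is at most $8d_1\|\xi\|\|\xi'\|$.

Now average over independent standard Gaussian $\xi,\xi'$. Since $\mathbb E|\xi^{\mathsf T}X\xi'|\ge\frac2\pi\|X\|$ for every real matrix $X$, we obtain
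$$\frac2\pi\int_0^{2\pi}\|\dot\Pi_\theta\|\,d\theta\le8d_1(d_1+d_2).$$
This proves the bound. ∎

From now on, $H$ is the matrix of Step 2 formed from the exact iterates. For $h$ analytic near the closed unit disk, put
$$\ell_i(h)=\sigma^{-1}e_j^{\mathsf T}h(P)w_i,\qquad W=\max\Big\{1,\Big(\sum_i\|w_i\|_1^2\Big)^{1/2}\Big\}.$$
Thus $q^{\mathsf T}Hg=\sum_i\ell_i(qg_i)$. The vector $h(P)w_i$ has sum zero and $1$-norm at most $|h|_1\|w_i\|_1$. Consequently, every filter $p$ satisfies
$$|\ell_i(ph)|\le R(p)\,|h|_1\,\|w_i\|_1 .\tag{5}$$

The second lemma produces the $K$th root. It is deterministic. Its algebraic model is the fact that left and right coprime factorizations of a transfer matrix have denominators with the same determinant, up to a constant [17].

**Lemma 2.** There are $g\in\mathcal P_m^K$ and an index $i$ with $g_i(1)=1$ and
$$\|g\|_H\le C\sqrt K\,N^{13/2}W^2S^{1/K}.$$

*Proof.* Let $u$ attain the minimum defining $S$, and put $s=m-u$. Choose filters $p\in\mathcal P_t$ and $p_0\in\mathcal P_u$ with $R(p)=R_t$ and $R(p_0)=R_u$. We first construct an analytic relation among the probes, and then replace it by a polynomial one.

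*Step 1: a domain adapted to the filter.* Put $F(z)=z^sp_0(z)$ and $r=1+1/(2m)$. Then $\deg F\le m$ and $F(1)=1$. Moreover, $|F|<3R_u$ on the disk $|z|\le r^2$.

Let $\Omega$ be the component of $\{|F|<4R_u\}$ containing this disk. It is bounded, and it is simply connected by the maximum principle. Let $b_0$ and $b$ map $\Omega$ conformally onto the unit disk, with $b_0(0)=0$ and $b(1)=0$.

The Schwarz lemma gives $|b_0(z)|\le\min\{1,|z|\}$. Since $F$ vanishes to order at least $s$ at $0$, it also gives $|F|\le4R_u|b_0|^s$. The function $\psi(z)=(b_0(z)/z)^t$ is analytic and zero-free on $\Omega$, and
$$|\psi(z)|\le\max\{1,|z|\}^{-t},\qquad|\psi(1)|\ge(4R_u)^{-t/s}=R_t/S .\tag{6}$$

Let $\mathcal H$ be the Hardy space of functions $h=\sum_{a\ge0}h_ab^a$, with $\|h\|_{\mathcal H}^2=\sum_a|h_a|^2$. We identify $h\in\mathcal H$ with the sequence $(h_a)$, so $h_0=h(1)$. The norm of a bounded function in $\mathcal H$ is at most its supremum.

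For $h\in\mathcal H$, the Poisson integral gives a harmonic majorant of $|h|^2$ on $\Omega$ with value $\|h\|_{\mathcal H}^2$ at $1$. Apply Harnack's inequality in the disk of radius $r^2$, first from $1$ to $0$ and then from $0$ to $z$. This gives $|h(z)|\le(4m+1)\|h\|_{\mathcal H}$ for $|z|\le r$. By Cauchy's estimates,
$$|h|_1\le(2m+1)\max_{|z|=r}|h(z)|\le15m^2\|h\|_{\mathcal H}.\tag{7}$$

*Step 2: a determinant identity.* Define the infinite block Hankel matrix
$$\mathsf M_{a,(c,i)}=\ell_i(b^{a+c}/\psi),\qquad a,c\ge0,\quad1\le i\le K .$$
The spectrum of $b(P)$ lies in the open unit disk. The entries therefore decay geometrically, and $\mathsf M$ is a bounded operator of rank at most $n$. For $h\in\mathcal H$ and $\gamma\in\mathcal H^K$,
$$h^{\mathsf T}\mathsf M\gamma=\sum_i\ell_i(h\gamma_i/\psi).\tag{8}$$

Deleting the first row of $\mathsf M$ produces the same matrix $\mathsf M_1$ as deleting the $K$ columns with $c=0$. Let $\Gamma$ be the $K\times K$ block of $(I+\mathsf M^*\mathsf M)^{-1}$ indexed by $c=0$. Jacobi's complementary minor formula and the identity $\det(I+X^*X)=\det(I+XX^*)$ give
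$$\det\Gamma=\frac{\det(I+\mathsf M_1^*\mathsf M_1)}{\det(I+\mathsf M^*\mathsf M)}=\frac{\det(I+\mathsf M_1\mathsf M_1^*)}{\det(I+\mathsf M\mathsf M^*)}=\big[(I+\mathsf M\mathsf M^*)^{-1}\big]_{00}.\tag{9}$$
These formulas hold for finite-rank operators by passage to the limit from finite sections.

The right side of (9) is the maximum of $|h(1)|^2/(\|h\|_{\mathcal H}^2+\|\mathsf M^{\mathsf T}h\|^2)$ over $h\ne0$. Test it with $h=p\psi/R_t$. By (6), $|h|\le1$ on $\Omega$ and $|h(1)|\ge1/S$. By (8), (5) and (7), $\|\mathsf M^{\mathsf T}h\|\le15m^2W$. Hence
$$\det\Gamma\ge(16m^2WS)^{-2}.$$

The largest eigenvalue of $\Gamma$ is at least $(\det\Gamma)^{1/K}$. It equals the maximum of $\|\gamma(1)\|^2/(\|\gamma\|_{\mathcal H^K}^2+\|\mathsf M\gamma\|^2)$. Thus some $\gamma\in\mathcal H^K$ satisfies
$$\|\gamma\|_{\mathcal H^K}^2+\|\mathsf M\gamma\|^2=1,\qquad\|\gamma(1)\|\ge(16m^2WS)^{-1/K}.\tag{10}$$

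*Step 3: a bounded relation.* Let $o$ be the outer function with boundary modulus $1/\max\{1,\|\gamma(\cdot)\|\}$, and put $\tilde\gamma=o\gamma$. Then $|o|\le1$ and $\|\tilde\gamma(z)\|\le1$ on $\Omega$. Since $\log^+x\le x^2/2$, we have $|o(1)|\ge e^{-1/2}$.

For $0\le a\le t$, the function $oz^a\psi$ is bounded by one, by (6). Using it in (8) gives
$$\Big|\sum_i\ell_i(z^a\tilde\gamma_i)\Big|\le1,\qquad0\le a\le t .\tag{11}$$

*Step 4: a polynomial relation.* Choose $\Lambda\in(3R_u,4R_u)$ that is not the modulus of a critical value of $F$. Let $\mathcal C$ be the boundary of the component of $\{|F|<\Lambda\}$ containing $0$. It is a smooth curve in $\Omega$ surrounding the disk $|z|\le r^2$. Put $D(z)=(z-1)F(z)$ and, inside $\mathcal C$, define
$$E(z)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{\tilde\gamma(\zeta)\,d\zeta}{D(\zeta)(\zeta-z)},\qquad G=\tilde\gamma-DE .$$
Cauchy's formula gives
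$$G(z)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{\tilde\gamma(\zeta)}{D(\zeta)}\,\frac{D(\zeta)-D(z)}{\zeta-z}\,d\zeta .$$
So $G$ is a vector polynomial of degree at most $m$, and $G(1)=\tilde\gamma(1)$.

Every horizontal or vertical line meets $\{|F|=\Lambda\}$ in at most $2m$ points. The length of $\mathcal C$ within $|\zeta|\le x$ is therefore at most $8mx$. It follows that
$$\int_{\mathcal C}\frac{|d\zeta|}{|\zeta|^2}\le\int_1^\infty\frac{2}{x^3}\,8mx\,dx=16m .$$
For $|z|\le r$ and $\zeta\in\mathcal C$, both $|\zeta-z|$ and $|\zeta-1|$ are at least $|\zeta|/(2m+1)$. Therefore
$$\|E(z)\|\le\frac{(2m+1)^2\,16m}{2\pi\cdot3R_u}\le\frac{8m^3}{R_u},\qquad|z|\le r .\tag{12}$$

On the unit circle $|D|\le2R_u$. By Parseval's identity, the coefficient vector of $G$ has norm at most $17m^3$.

By (12) and Cauchy's estimates, $\sum_i\|w_i\|_1|E_i|_1\le24m^4W/R_u$. Since $D=(z-1)z^sp_0$, inequality (5) for $p_0$, together with (11), gives
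$$\Big|\sum_i\ell_i(z^aG_i)\Big|\le1+48m^4W,\qquad0\le a\le t .$$
These sums are the entries of $HG$. Thus $\|G\|_H\le CN^{9/2}W$.

By (10), some coordinate satisfies
$$|G_i(1)|\ge(eK)^{-1/2}(16m^2WS)^{-1/K}.$$
Divide $G$ by $G_i(1)$ and take the real parts of its coefficients. Since $H$ is real, taking real parts does not increase $\|\cdot\|_H$. The result is the required $g$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to $H$, for which $d_1\le N$ and $d_1+d_2\le2KN$. Also note that $\mathbb E\|w_i\|_1^2\le2n|\mathcal E|\le2n^3$. By Markov's inequality, with probability at least $1-\delta$,
$$\Theta(H)\le8KN^2/\delta,\qquad W^2\le4Kn^3/\delta .\tag{13}$$
The rest of the proof is deterministic on this event.

The entries of $\tilde H-H$ have modulus at most one. The norms defined by $H$ and $\tilde H$ therefore differ by a factor of at most $\nu=2\sqrt KN$, and the same holds for their transposes.

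*Validity of the certificate.* Write $a=a_f$. This vector vanishes at nodes whose distance to $v_j$ exceeds $T$. If such nodes exist, one has distance exactly $N$. Applying Cauchy–Schwarz along a shortest path shows that $|a_l-a_j|\le\sqrt{N\mathcal D(a)}$ for every $l$. Moreover, $a^{\mathsf T}\pi=\pi_j$, so $\pi_j$ is a weighted mean of the entries of $a$. Hence
$$\|a_f-\pi_j\mathbf 1\|_\infty\le2\sqrt{N\mathcal D(a_f)}.$$

For the computed $q$ and $g$, the variable $q^{\mathsf T}H'g$ is Gaussian over the fresh sample $H'$. By (2), its variance is $\sigma^{-2}\sum_{i'}\mathcal D(a_{qg_{i'}})$, which is at least $\sigma^{-2}\mathcal D(a_f)$. Lemma 1 gives
$$\sqrt{\mathcal D(a_f)}\le\sigma\sqrt{\pi/2}\ \Theta(H)\,\|q\|_{H^{\mathsf T}}\|g\|_H .$$
Also $|f|_1\le N\|q\|\|g\|$. Combining these bounds with (13),
$$R(f)\le22KN^{5/2}\delta^{-1}\|q\|_{H^{\mathsf T}}\|g\|_H\le\hat R .$$

*Size of the certificate.* Let $p\in\mathcal P_t$ be an optimal filter. By (5) and the minimality of $q$,
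$$\|q\|_{\tilde H^{\mathsf T}}\le\nu\|p\|_{H^{\mathsf T}}\le2\nu\sqrt N\,WR_t .$$
By Lemma 2 and the minimality of $g$,
$$\|g\|_{\tilde H}\le C\nu\sqrt K\,N^{13/2}W^2S^{1/K}.$$
Substituting into $\hat R$ and using (13) proves (4).

If $m\ge t$, then $(p,0,\dots,0)$ is feasible in Step 4 of Algorithm 1. By (5), this gives $\|g\|_{\tilde H}\le2\nu\sqrt NWR_t$, which proves the last claim. ∎

### B. Lower Bound

**Theorem 2.** Let $K,h\ge1$ be integers, and put $M=Kh+1$ and $B=M+h$. Let $\mathcal G$ be the directed ring on $M+1$ nodes. There are $\varepsilon_0,C_0>0$, depending only on $K$ and $h$, such that the following hold for all learning rules with $K$ probes. The rules may depend on $\mathcal G$ and $\sigma$.

1. Suppose that the horizon is $T=\sigma^{-o(1)}$ as $\sigma\to0$. For all small $\sigma$, there are weights and errors allowed by Assumption 1 such that $R_M\le\sigma^{-M/B-o(1)}$, while $R(f)\ge\varepsilon_0/\sigma$ with probability at least $3/4$.
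2. Suppose that $T<B$. For every $\sigma$, there are weights such that $R_M\le C_0$, while $R(f)\ge\varepsilon_0/\sigma$ with probability at least $3/4$. This holds even with exact records.

*Proof.* In this proof, $C'$ denotes constants depending only on $K$ and $h$.

*The networks.* Put $P=I+\gamma Q$, where $0<\gamma<1$ and $Qe_l=\alpha_l(e_{l+1}-e_l)$, with indices taken cyclically. Fix $\alpha_j=1$. Draw the other $M$ rates independently and uniformly from pairwise disjoint closed intervals in $(0,1)$.

On the invariant subspace $\mathcal Z=\mathbf 1^\perp$, the characteristic polynomial of $Q$ is
$$\chi(x)=\frac1x\Big(\prod_l(x+\alpha_l)-\prod_l\alpha_l\Big).$$
Its $M$ nonleading coefficients are an invertible affine function of the elementary symmetric functions of the random rates. Since these rates are distinct, the coefficients have a density in $\mathbb R^M$.

The rows $e_j^{\mathsf T}Q^a$, $0\le a\le M$, are independent, because each reaches one new node of the ring. Since $\chi(Q)=0$ on $\mathcal Z$, the first $M$ of them form a basis of the dual of $\mathcal Z$.

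Put $\mu_i^a=e_j^{\mathsf T}Q^aw_i$. Each probe is a nondegenerate Gaussian vector in $\mathcal Z$. Hence $\chi$ and $(\mu_i^a)_{i\le K,\,a<M}$ have a joint density.

*The first $B$ moments do not determine $\chi$.* Let $Y=(\mu_i^a)_{i\le K,\,a<B}$. We claim that the conditional law of $\chi$ given $Y$ almost surely has no atoms.

Once the moments with $a<M$ are fixed, the recurrence $\chi(Q)w_i=0$ makes the other $Kh=M-1$ entries of $Y$ a polynomial function $\Phi(\chi)$. If the claim failed, a measurable function of $Y$ would equal $\chi$ with positive probability. Some such map $\Phi:\mathbb R^M\to\mathbb R^{M-1}$ would then be injective on a set of positive measure. Off a null set, however, the constant rank theorem provides local coordinates in which $\Phi$ ignores one coordinate. Fubini's theorem gives a contradiction.

For a unit vector $\phi\in\mathcal P_{B-1}$, write $\phi\bmod\chi$ for its remainder on division by $\chi$. We next show that
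$$\kappa(\varepsilon):=\mathbb E\sup_{\|\phi\|=1}\Pr\big(\|\phi\bmod\chi\|\le\varepsilon\mid Y\big)\longrightarrow0\qquad(\varepsilon\to0).\tag{14}$$
Fix $Y$ with a nonatomic conditional law. If the supremum did not tend to zero, compactness and continuity of the remainder would give a nonzero $\phi$ divisible by $\chi$ with positive conditional probability. This is impossible, because $\phi$ has finitely many monic divisors. Dominated convergence proves (14). Note that $\kappa$ does not depend on $\gamma$, $\sigma$ or $T$.

*Proof of part 1.* Choose $\gamma$ so that $(\gamma T)^B=\sigma/\log(1/\sigma)$. Since $\|Q\|_1\le2$, for small $\sigma$ and $k\le T$ we have
$$\Big\|P^k-\sum_{a<B}\binom ka\gamma^aQ^a\Big\|_1\le\frac{C'\sigma}{\log(1/\sigma)}.\tag{15}$$
With probability $1-o(1)$, the truncated values $\sum_{a<B}\binom ka\gamma^a\mu_i^a$ are therefore allowed records. Use them whenever they are allowed, and use exact records otherwise.

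Let $f$ be the output of the rule on the truncated values. It depends only on $Y$ and on the rule's own randomness. Let $\phi(x)$ consist of the terms of $f(1+\gamma x)$ of degree less than $B$. Then $\phi(0)=1$, so $\|\phi\|\ge1$.

Suppose that $\sigma R(f)\le\varepsilon$. For $w\in\mathcal Z$, inequality (15) gives
$$|e_j^{\mathsf T}\phi(Q)w|\le|a_f^{\mathsf T}w|+C'\sigma|f|_1\|w\|_1\le C'\varepsilon\|w\|_1 .$$
The basis of the dual of $\mathcal Z$ found above depends continuously on the rates, which range over a compact set. Hence $\|\phi\bmod\chi\|\le C'\varepsilon$. By (14), this has probability at most $\kappa(C'\varepsilon)$.

Choose $\varepsilon_0$ with $\kappa(C'\varepsilon_0)\le1/8$. For small $\sigma$, averaging over the rates yields fixed rates for which $R(f)\ge\varepsilon_0/\sigma$ with probability at least $3/4$.

On the other hand, the filter $p(z)=\chi((z-1)/\gamma)/\chi(0)$ satisfies $p(P)=\pi\mathbf 1^{\mathsf T}$. Therefore
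$$R_M\le|p|_1\le C'\gamma^{-M}=\sigma^{-M/B-o(1)}.$$

*Proof of part 2.* Take $\gamma=1/2$. Since $T<B$, the left side of (15) is zero. The same argument applies to exact records, and $R_M\le C'2^M$. ∎

**Remark 2.** As $h\to\infty$, the ratio $B/M$ tends to $1+1/K$. Given $\theta<1+1/K$, choose $h$ with $B/M>\theta$. Part 1 then shows that $R(f)/R_M^\theta$ can be as large as a positive power of $1/\sigma$. No factor polynomial in $n$, $K$ and $T$ absorbs this. All the horizons in Corollary 1 are covered, so the exponent $1+1/K$ is optimal.

### C. Termination and ADMM

**Proposition 2.** For fixed $t$ and $m$, the following hold with probability at least $1-3\delta$.

1. If $v_j$ accepts, then $\sigma R(f)\le\epsilon\pi_j$, and every node reaches $v_j$ within $T$ links.
2. If $\sigma\hat R\le\epsilon\delta^2\pi_j/4$, then $v_j$ accepts.

*Proof.* Let $n_T$ be the number of nodes that reach $v_j$ within $T$ links. We have $\mathbb E\omega=1/(n_T+1)$ and $\Pr(\omega<\delta/n)\le\delta$. With probability at least $1-3\delta$, both $n_T\le\hat n\le n/\delta^2$ and $R(f)\le\hat R$ hold. On this event,
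$$n(\pi_j-\sigma\hat R)\le\sum_kf_k\tilde x_j^k\le\hat n(\pi_j+\sigma\hat R).$$
The upper bound and (3) imply $\sigma\hat R\le\epsilon\pi_j$. Every entry of $a_f$ is then positive, which proves the claim about distances. The lower bound proves the second assertion. ∎

Acceptance thus supplies the distance bound that the termination mechanism of [5] requires. Failure probabilities add over nodes and trials, and $\delta$ affects the number of lost bits only through $\log(1/\delta)$.

**Proposition 3.** Suppose that every node $v_j$ has a filter with $\sigma R(f)\le\epsilon\pi_j$, where $\epsilon\le1/2$. Let each node compute its $Z$-update as the ratio of its filtered $y$ and $x$ records. Put $\epsilon'=4\epsilon\sqrt{nd}$. Let $u_\star^k$ and $Z_\star^k$ be the exact iterates of (1) from the same start, and put $U=\sup_k\|u_\star^k\|$. Then $U<\infty$, and
$$\|Z^k-Z_\star^k\|\le2k\epsilon'(1+U)\qquad\text{for }k\le1/\epsilon'.$$

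*Proof.* For data $y$ with mean $\bar y$, the filtered denominator is within $\epsilon n\pi_j$ of $n\pi_j$. The numerator is within $\epsilon n\pi_j\max\{1,\|y\|_\infty\}$ of $n\pi_j\bar y$. Their ratio has error at most $4\epsilon\max\{1,\|y\|_\infty\}$. So $Z^k$ is within $\epsilon'(1+\|u^k\|)$ of the projection of $u^k$ onto the consensus subspace.

In Douglas–Rachford form [18], iteration (1) reads
$$u^{k+1}=\tfrac12u^k+\tfrac12\mathcal R(2Z^k-u^k),$$
where $\mathcal R$ is the nonexpansive reflected proximal map of the costs. The exact map is nonexpansive and has a fixed point, so $U<\infty$.

Put $\Delta_k=\|u^k-u_\star^k\|$, so that $\Delta_1=0$. Both $\Delta_{k+1}$ and $\|Z^k-Z_\star^k\|$ are at most $\Delta_k+\epsilon'(1+U+\Delta_k)$. By induction, both are at most $((1+\epsilon')^k-1)(1+U)$, which gives the claim. ∎

## VI. Examples

### A. The FTERC Filter under Rounding

Let $\boldsymbol\beta_j$ be the coefficient vector used in [1], and put $\kappa_j=\|\boldsymbol\beta_j\|_1/|\mathbf 1^{\mathsf T}\boldsymbol\beta_j|$. A node that is given $\boldsymbol\beta_j$ exactly incurs worst-case error $\sigma\kappa_j$, so $R_{M_j}\le\kappa_j$.

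With one probe and $2M_j$ rounds, Algorithm 1 has error at most $\Xi\sigma\kappa_j^2$. The smallest nonzero singular value of the Hankel matrix does not appear in this bound. The node can therefore find the consensus value even when the precision is too low to identify the minimal polynomial.

### B. Weakly Coupled Clusters

Suppose that $P$ has $c\ge1$ slow eigenvalues $z_1,\dots,z_c$, listed with multiplicity and closed under conjugation, with $|1-z_i|\ge\gamma$. Suppose that the remaining transients die out in $t_0$ rounds, in the sense that
$$\Big\|e_j^{\mathsf T}P^{t_0}\prod_i(P-z_iI)(I-\pi\mathbf 1^{\mathsf T})\Big\|_\infty\le\sigma .$$
The filter proportional to $z^{t_0}\prod_i(z-z_i)$ shows that $R_{t_0+c}\le(3/\gamma)^c$.

By Corollary 1, a node learns a filter with error at most
$$4\Xi\sigma(3/\gamma)^{c(1+(1+\eta)/K)}$$
in $O((t_0+c)/\eta)$ rounds. By trying all splits and keeping the smallest certificate, it needs to know none of $c$, $\gamma$ and $t_0$. In comparison, the unfiltered iteration needs order $1/\gamma$ rounds to damp a mode at $1-\gamma$. FTERC needs about $2M_j$ rounds to learn its filter, and $M_j$ can be $n-1$.

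## VII. Conclusions and Future Directions

### A. Conclusions

For filters learned from $K$ random runs of ratio consensus, not knowing the digraph raises the optimal error amplification to the power $1+1/K$, and this exponent is tight. The upper bound is attained by multiplying two regularized Hankel null vectors. The same computation certifies the result, so the architecture of [1] extends to finite precision without global information.

### B. Future Directions

For $K>1$, we have not shown that the exponent $1+1/K$ and the time factor $1+1/K$ can be attained together. The polynomial $\Xi$ is large and would have to be reduced before the bounds could guide the choice of practical word lengths. Finally, the lower bound concerns rules that use one node's records, and it uses unequal weights. Whether it persists for the weights $1/(1+\text{out-degree})$, or when nodes cooperate in learning their filters, remains open.
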